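\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\assumption}[1]{\medskip\noindent\textbf{Assumption #1.}}

\title{A global contraction for robust control problems\\
of BSDEs coupled with value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Yang, Zhang and Zhou
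for robust control problems whose payoff solves a backward stochastic differential
equation (BSDE) containing the value function. Under their Lipschitz, growth and global
square integrability assumptions, an exponential weight turns the problem into a single
contraction on the whole time interval. Neither continuation in time nor dynamic
programming is needed, and their smallness and switching conditions can be dropped.
The value function is unique among all functions of the prescribed growth. It is Borel
if the auxiliary standard problems have Borel value functions, which the original proof
takes for granted and which can fail. The same estimate gives a verification theorem,
provided that the maximizer may use the candidate feedback. An example shows that the
verification theorem is false without such a proviso.
\end{abstract}

\section{Introduction}

In the robust control framework of Anderson et al.\ \cite{AHS}, nature may distort a
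reference model at the price of an entropy penalty. Maenhout \cite{Maenhout} scaled this
penalty by the investor's value function, and Escobar et al.\ \cite{EFR} used the same
device in a market with stochastic volatility. Such problems are circular, because the
payoff and the value function are defined through each other. Even the existence of a
value function therefore needs a proof.

Hao and Li \cite{HL1} introduced BSDEs coupled with a value function and solved them by
approximation under Lipschitz conditions. They treated fully coupled forward-backward
systems in \cite{HL2}. The work closest to ours is that of Yang, Zhang and Zhou
\cite{YZZ}, who replaced the Lipschitz condition on the state equation by moment bounds,
so as to cover the Heston model. Their existence and uniqueness theorem
\cite[Theorem 1]{YZZ} is proved in three stages. A smallness condition gives a
contraction near the terminal time, the solution is continued backwards interval by
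interval, and uniqueness is deduced with the help of a switching condition and the
dynamic programming principle (DPP). We know of no other proof at this level of
generality.

In this paper we return to their stochastic control problem (SCP),
\[
 W(t,x)=\sup_{\bu\in\cU(t,x)}\inf_{\bv\in\cV(t,x)}Y_t,\qquad
 -dY_s=f\big(s,X_s,Y_s,Z_s,W(s,X_s),\bu_s,\bv_s\big)\,ds-Z_s\cdot dB_s,
\]
and solve it by one application of Banach's fixed point theorem (Theorem \ref{thm1}).
Let $b_1$ be the function that prescribes the growth of $W$. If $W$ is changed by at most
$e^{-\lambda s}b_1$ inside the generator, then $Y_t$ changes by at most a constant times
$\int_t^Te^{-\lambda s}\|h_s\|_2\,ds$. Here $h$ is a process for which the moment
assumption of \cite{YZZ} gives $\int_t^T\|h_s\|_2^2\,ds\le K_2^2b_1(t,x)^2$. By the
Cauchy--Schwarz inequality,
\[
 \int_t^Te^{-\lambda s}\|h_s\|_2\,ds\le\frac{K_2}{\sqrt{2\lambda}}\,e^{-\lambda t}b_1(t,x).
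\]
A large $\lambda$ thus supplies the smallness that is assumed in \cite{YZZ}, and it does
so on all of $[0,T]$ at once.

The tools are classical. Freezing the value function in the generator is the starting
point of \cite{YZZ} as well. Exponential weights go back to Bielecki \cite{Bielecki}. They
are standard for BSDEs, and so is the linearization behind Lemma \ref{lem}; see
El Karoui et al.\ \cite{EPQ}. Our contribution is the observation that such a weight makes
the moment assumption sufficient by itself. The only result on BSDEs that we quote is the
existence and uniqueness theorem of Pardoux and Peng \cite{PP}.

Two points in the statement of \cite[Theorem 1]{YZZ} need care. First, the norm is written
there as an essential supremum but is used as a pointwise bound along possibly degenerate
diffusions, so we read it as a supremum. Second, the value functions of the frozen
problems are treated as Borel without proof. This can fail, and a Borel value function
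need not exist (Example 2). We construct $W$ without any such assumption, and show that it
is Borel when the assumption holds.

We also revisit the verification theorem \cite[Theorem 2]{YZZ}. It is false as stated
(Example 3), because a feedback control of the maximizer is not a single element of
$\cU(t,x)$: it changes with the opponent's control. This phenomenon is well known in
differential games; see Buckdahn's example in \cite[Example 8.1]{PZ}, and \cite{SY}.
Theorem \ref{thm2} recovers the conclusion once the feedback is admitted as a strategy.
Its proof uses the same estimate, and again no DPP.

Section 2 fixes the setting and states the estimate. The two theorems are proved in
Section 3. Section 4 contains examples concerning the hypotheses, and Appendix A contains
the short proof of the estimate.

\section{Preliminaries}

\subsection{The state equation}

Let $T>0$, let $\cX\subset\R^n$ be open, and let $B$ be an $m$-dimensional Brownian
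motion. For an initial time $t$, all filtration-related notions refer to the augmented
filtration $(\cF^t_s)_{t\le s\le T}$ of $B-B_t$. For each $(t,x)\in[0,T]\times\cX$ we are
given nonempty sets $\cU(t,x)$ and $\cV(t,x)$ of progressive processes, with values in
subsets $\cU$ and $\cV$ of Euclidean spaces. We call $(t,x,\bu,\bv)$ an \emph{admissible
system} if $\bu\in\cU(t,x)$ and $\bv\in\cV(t,x)$. Its state $X=X^{t,x;\bu,\bv}$ solves
\begin{equation}\label{sde}
 X_s=x+\int_t^s\alpha(r,X_r,\bu_r,\bv_r)\,dr+\int_t^s\beta(r,X_r,\bu_r,\bv_r)\,dB_r,
 \qquad t\le s\le T,
\end{equation}
with Borel coefficients $\alpha,\beta$. The system is stopped at
$\theta\triangleq T\wedge\inf\{s\ge t:X_s\notin\cX\}$.

\subsection{Notations}

Fix a positive Borel function $b_1$ on $[0,T]\times\overline\cX$, an integer $N\ge1$ and
$q\in\{1,2\}$. Put $t_i\triangleq iT/N$, and write $\|\cdot\|_q$ for the norm of
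$L^q(\mathbb P)$. We use the following spaces:
\begin{itemize}
\item $\cB$, the Banach space of all functions $J:[0,T]\times\cX\to\R$ with
 $\|J\|\triangleq\sup|J|/b_1<\infty$. For $\lambda>0$ it carries the equivalent norm
 \[
  \|J\|_{(\lambda)}\triangleq\sup_{(t,x)}\frac{e^{\lambda t}|J(t,x)|}{b_1(t,x)};
 \]
\item $\mathbb L^q(r,r')$, the progressive processes $H$ with
 $\|H\|_{\mathbb L^q(r,r')}^q\triangleq\int_r^{r'}\|H_s\|_q^q\,ds<\infty$;
\item $\mathbb D^q(r,r')$, the continuous adapted processes $Y$ such that the variables
 $|Y_\sigma|^q$, with $\sigma$ a stopping time in $[r,r']$, are uniformly integrable.
 The last condition holds if $\sup_{[r,r']}|Y|\in L^q(\mathbb P)$.
\end{itemize}
The space $\cB_{(0,T)}$ of \cite{YZZ} consists of the Borel members of $\cB$. Inequalities
between generators are understood $ds\otimes d\mathbb P$-a.e.

\subsection{The payoff function}

The payoff of an admissible system is the initial value $Y_t=Y_t^{t,x;\bu,\bv}$ of the BSDE
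\begin{equation}\label{bsde}
 Y_s=\Psi(\theta,X_\theta)+\int_s^\theta f\big(r,X_r,Y_r,Z_r,W(r,X_r),\bu_r,\bv_r\big)\,dr
 -\int_s^\theta Z_r\cdot dB_r,\qquad t\le s\le\theta.
\end{equation}
We call $W$ a \emph{value function} if, at every $(t,x)$,
\begin{equation}\label{scp}
 W(t,x)=\sup_{\bu\in\cU(t,x)}\inf_{\bv\in\cV(t,x)}Y_t^{t,x;\bu,\bv}.
\end{equation}
The functions $f$ and $\Psi$ are Borel. In the next three assumptions, $K_1\ge0$ is a
constant, $b_2,b_3,b_4$ are non-negative Borel functions, and the inequalities hold for
all values of the arguments.

\assumption{B1}
\[
 |f(t,x,y,z,w,u,v)-f(t,x,y',z',w',u,v)|\le K_1(|y-y'|+|z-z'|)+b_2(t,u,v)|w-w'|.
\]

\assumption{B2} $|f(t,x,0,0,0,u,v)|\le b_1(t,x)b_2(t,u,v)+b_3(t,u,v)$.

\assumption{B3} $|\Psi(t,x)|\le b_4(x)$.

\medskip
As in \cite{YZZ}, the main case is $q=2$. \emph{We allow $q=1$ only when $f$ does not
depend on $(y,z)$, and we then take $K_1=0$.}

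\subsection{The admissible sets}

For an admissible system, put
\[
 h_s\triangleq b_1(s,X_s)b_2(s,\bu_s,\bv_s)I_{\{s<\theta\}},\qquad
 \ell_s\triangleq b_3(s,\bu_s,\bv_s)I_{\{s<\theta\}}.
\]

\assumption{A1} Equation \eqref{sde} has a unique strong solution for every admissible
system.

\assumption{A2($N$)} There is $K_2>0$ such that, for $1\le i\le N$ and every admissible
system with $t\in[t_{i-1},t_i]$,
\[
 \|h+\ell\|_{\mathbb L^q(t,t_i)}+\Big\|\sup_{t\le s\le t_i}b_4(X_{s\wedge\theta})\Big\|_q
 \le K_2b_1(t,x).
\]

The next assumption is used only when $q=1$.

\assumption{A3($N$)} There is $\epsilon>0$ such that, for the same systems,
\[
 \|h\|_{\mathbb L^q(t,(t+\epsilon)\wedge t_i)}\le b_1(t,x)/60 .
\]

The last one is used only in Theorem \ref{thm2}, and only when $N\ge2$.

\assumption{A1$'$} Take an admissible system and $r\in(t,T)$. For almost every Brownian
path on $[t,r]$ with $\theta>r$, the processes obtained from $(X,\bu,\bv)$ by freezing that
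path agree on $[r,\theta]$ with the state and controls of an admissible system starting at
$(r,X_r)$.

\begin{remark}
None of these assumptions is stronger than its counterpart in \cite{YZZ}. The switching
condition imposed there contains A1, and asks in addition that admissible controls can be
concatenated and restricted at stopping times. Assumption A1$'$ retains only restriction at
deterministic times. The constant in A3($N$) is smaller than $1/60$ in \cite{YZZ}.
\end{remark}

\subsection{The auxiliary BSDE}

Fix an admissible system. For $J\in\cB$, define the frozen data
\[
 \xi\triangleq\Psi(\theta,X_\theta),\qquad
 F^J_s(y,z)\triangleq f\big(s,X_s,y,z,J(s,X_s),\bu_s,\bv_s\big)I_{\{s<\theta\}}.
\]
If $J$ is not Borel, then $J(\cdot,X)$ stands, here and in \eqref{bsde}, for its measurable
cover (cf.\ \cite[Section 1.2]{VW}). This is the essential infimum of the progressive
processes that dominate it on $\{s<\theta\}$. If $\varphi$ is Borel, $J\le J'+\varphi$, and
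$H$ dominates $J'(\cdot,X)$, then $H+\varphi(\cdot,X)$ dominates $J(\cdot,X)$. So the covers
inherit such inequalities. Consequently, for $J,J'\in\cB$ with $|J-J'|\le\varphi$ on
$[t,T]\times\cX$, Assumption B1 gives
\begin{equation}\label{lip}
 |F^J_s(y,z)-F^{J'}_s(y',z')|\le
 \big[K_1(|y-y'|+|z-z'|)+b_2(s,\bu_s,\bv_s)\varphi(s,X_s)\big]I_{\{s<\theta\}}.
\end{equation}

Let $r\in[t,T]$. By an \emph{It\^o process on $[r,T]$} we mean a continuous adapted process
$Y$, constant on $[\theta\vee r,T]$, such that
\[
 dY_s=-g^Y_s\,ds+Z^Y_s\cdot dB_s\ \text{ on }[r,\theta_k],\qquad
 \int_r^{\theta_k}\big(|g^Y_s|+|Z^Y_s|^2\big)\,ds<\infty\ \text{ a.s.},
\]
for some progressive $g^Y,Z^Y$ and stopping times $r\le\theta_k\uparrow\theta\vee r$. We set
$g^Y=0$ and $Z^Y=0$ on $[\theta\vee r,T]$. We quote the following standard fact.

\medskip\noindent\textbf{(S)}\ \emph{Let $\zeta\in L^q(\mathbb P)$ be
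$\cF^t_\theta$-measurable. Let $G_s(y,z)$ be progressive, zero for $s\ge\theta$, and
$K_1$-Lipschitz in each of $y$ and $z$, with $G(0,0)\in\mathbb L^q(t,T)$. Then the BSDE with
data $(\zeta,G)$ has a solution: an It\^o process $Y\in\mathbb D^q(t,T)$ with $Y_T=\zeta$ and
$g^Y=G(Y,Z^Y)$.}

\medskip
For $q=2$ this is the unique square integrable solution of \cite{PP}; see also
\cite[Section 2]{EPQ}. For $q=1$ it is $Y_s=\E[\zeta+\int_s^TG_r\,dr\mid\cF^t_s]$, with $Z^Y$
given by martingale representation. Since $\cF^t_t$ is trivial, $Y_t$ is a number.

All our estimates come from one inequality. Put $L\triangleq e^{(K_1+K_1^2/2)T}$.

\begin{lemma}\label{lem}
Let $t\le r\le r'\le T$, and let $D$ be an It\^o process on $[r,T]$ that belongs to
$\mathbb D^q(r,r')$. If $g^D\le K_1(|D|+|Z^D|)+\eta$ on $[r,r']$ for a progressive process
$\eta\ge0$, then
\[
 \E[D_r]\le L\Big(\|D_{r'}^+\|_q+\int_r^{r'}\|\eta_s\|_q\,ds\Big).
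\]
\end{lemma}

The proof is in Appendix A.

\section{The main results}

\subsection{Existence and uniqueness of the value function}

For $J\in\cB$, let $Y^J=Y^{J;t,x;\bu,\bv}$ solve the BSDE with data $(\xi,F^J)$, and set
\[
 \cT J(t,x)\triangleq\sup_{\bu\in\cU(t,x)}\inf_{\bv\in\cV(t,x)}Y_t^{J;t,x;\bu,\bv}.
\]
The value functions in $\cB$ are exactly the fixed points of $\cT$.

\begin{theorem}\label{thm1}
Let Assumptions B1--B3, A1 and A2(1) hold with $q=2$. Then SCP \eqref{scp} has exactly one
value function $W$ in $\cB$. If $\cT$ maps Borel members of $\cB$ to Borel functions, then
$W$ is Borel, and so it is the unique value function in $\cB_{(0,T)}$.
\end{theorem}

\begin{remark}
The theorem also holds with $q=1$ if $f$ does not depend on $(y,z)$ and A3(1) is added.
This is the variant in \cite[Remark 3]{YZZ}, and the proof below covers it.
\end{remark}

\begin{proof}
We first check that $\cT$ maps $\cB$ into itself. By B2, B3 and \eqref{lip},
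\[
 |\xi|\le b_4(X_\theta),\qquad |F^J(0,0)|\le(1+\|J\|)(h+\ell).
\]
Hence $Y^J$ exists by A2(1) and (S). Lemma \ref{lem}, applied to $\pm Y^J$ with
$\eta=(1+\|J\|)(h+\ell)$, gives
\[
 |Y^J_t|\le L(1+\sqrt T)(1+\|J\|)K_2\,b_1(t,x).
\]
This bound does not depend on the controls, so $\cT J\in\cB$.

Next we choose $\lambda>0$ such that, for every admissible system,
\begin{equation}\label{weight}
 L\int_t^Te^{-\lambda s}\|h_s\|_q\,ds\le\frac12\,e^{-\lambda t}b_1(t,x).
\end{equation}
For $q=2$, the Cauchy--Schwarz inequality and A2(1) bound the left side by
$LK_2(2\lambda)^{-1/2}e^{-\lambda t}b_1(t,x)$, and we take $\lambda=2L^2K_2^2$. For $q=1$ we
have $L=1$. Splitting the integral at $(t+\epsilon)\wedge T$ then gives the bound
$(1/60+K_2e^{-\lambda\epsilon})e^{-\lambda t}b_1(t,x)$, and any large $\lambda$ will do.

Now let $J,J'\in\cB$ and $\rho\triangleq\|J-J'\|_{(\lambda)}$, so that
$|J-J'|(s,\cdot)\le\rho e^{-\lambda s}b_1(s,\cdot)$. By \eqref{lip}, Lemma \ref{lem} applies
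to $D=\pm(Y^J-Y^{J'})$ with $D_T=0$ and $\eta_s=\rho e^{-\lambda s}h_s$. Together with
\eqref{weight}, it yields
\[
 |Y^J_t-Y^{J'}_t|\le\frac\rho2\,e^{-\lambda t}b_1(t,x).
\]
This bound is uniform in the controls, so it passes through the infimum and the supremum:
\[
 \|\cT J-\cT J'\|_{(\lambda)}\le\frac12\|J-J'\|_{(\lambda)}.
\]
By Banach's theorem, $\cT$ has a unique fixed point $W\in\cB$. It is the pointwise limit of
the iterates $\cT^k0$, and is therefore Borel if they are.
\end{proof}

\subsection{Verification theorem}

We now allow the maximizer to use strategies, in the spirit of \cite{FS}. For each $(t,x)$,
let $\cA(t,x)$ be a nonempty set of maps $\ba:\cV(t,x)\to\cU(t,x)$, and replace \eqref{scp} by
\begin{equation}\label{scpA}
 W(t,x)=\sup_{\ba\in\cA(t,x)}\inf_{\bv\in\cV(t,x)}Y_t^{W;t,x;\ba(\bv),\bv}.
\end{equation}
SCP \eqref{scp} is the case where $\cA(t,x)$ consists of the constant maps.

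For $N\ge2$, Assumption A2($N$) is local in time, and the payoff of an admissible system
need not exist in the usual sense (Example 4). We therefore have to say what $Y^J_t$ means.
The \emph{blocks} of a system are the intervals $[t\vee t_{j-1},t_j]$ with $t_j>t$. An It\^o
process $Y$ on $[t,T]$ is \emph{regular} if, for each block $[r,r']$, there are events
$A_k\in\cF^t_r$ increasing to $\Omega$ a.s.\ with $I_{A_k}Y\in\mathbb D^q(r,r')$. Regular
processes form a vector space that contains the solutions in (S). A regular $Y$ is a
\emph{supersolution for $J$} if
\[
 Y_T\ge\xi,\qquad g^Y\ge F^J(Y,Z^Y),
\]
and a \emph{subsolution for $J$} if the reverse inequalities hold.

Let $D=\underline Y-\overline Y$ be a subsolution minus a supersolution. Then $D_T\le0$ and
$g^D\le K_1(|D|+|Z^D|)$. If $[r,r']$ is a block and $D_{r'}\le0$, then Lemma \ref{lem},
applied to $I_{A_k\cap\{D_r>0\}}D$ with $\eta=0$, gives $D_r\le0$. Going through the blocks
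backwards, we find $D_t\le0$. Hence there is a number $Y^J_t\in[-\infty,\infty]$ such that
\begin{equation}\label{between}
 \underline Y_t\le Y^J_t\le\overline Y_t\quad
 \text{for all subsolutions $\underline Y$ and supersolutions $\overline Y$ for $J$}.
\end{equation}
If the BSDE has a regular solution, for instance a square integrable one, then
\eqref{between} forces $Y^J_t$ to be its initial value. This is always the case when $N=1$.
Otherwise, $Y^J_t$ may be any number satisfying \eqref{between}. The next theorem holds for
every such choice.

For a smooth function $w$, write, with $\alpha$ and $\beta$ evaluated at $(t,x,u,v)$,
\begin{align*}
 \cL^{u,v}w&\triangleq\partial_tw+\alpha\cdot D_xw
   +\tfrac12\operatorname{tr}(\beta\beta^{\rm T}D_x^2w),\\
 \mathcal H^{u,v}w&\triangleq\cL^{u,v}w+f(t,x,w,\beta^{\rm T}D_xw,w,u,v).
\end{align*}

\begin{theorem}\label{thm2}
Let Assumptions B1--B3, A1 and A2($N$) hold with $q=2$, together with A1$'$ if $N\ge2$. Let
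$w\in C^{1,2}([0,T)\times\cX)\cap C([0,T]\times\overline\cX)$, and let $U^*,V^*$ be Borel
functions of $(t,x)$ with values in $\cU,\cV$, such that
\begin{equation}\label{pde}
 \begin{cases}
  \mathcal H^{u,V^*}w\le0\le\mathcal H^{U^*,v}w
    &\text{on }[0,T)\times\cX,\text{ for all }u\in\cU,\ v\in\cV,\\[1mm]
  w=\Psi&\text{on }(\{T\}\times\overline\cX)\cup([0,T]\times\partial\cX).
 \end{cases}
\end{equation}
Assume also the following:
\begin{enumerate}
\item $|w|\le\min(K_3b_1,b_4)$ on $[0,T]\times\overline\cX$ for some constant $K_3$;
\item each $\cA(t,x)$ contains a map $\ba^*$ with
 $\ba^*(\bv)=U^*(\cdot,X^{t,x;\ba^*(\bv),\bv})$ for all $\bv\in\cV(t,x)$;
\item for each $\ba\in\cA(t,x)$ there is $\bv^\ba\in\cV(t,x)$ with
 $\bv^\ba=V^*(\cdot,X^{t,x;\ba(\bv^\ba),\bv^\ba})$.
\end{enumerate}
Then $w$ is the unique value function of SCP \eqref{scpA} in $\cB$. The feedback pair
$\bv^*\triangleq\bv^{\ba^*}$, $\bu^*\triangleq\ba^*(\bv^*)$ is optimal, in the sense that for
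all $\ba\in\cA(t,x)$ and $\bv\in\cV(t,x)$,
\begin{equation}\label{saddle}
 Y_t^{w;t,x;\ba(\bv^\ba),\bv^\ba}\le w(t,x)=Y_t^{w;t,x;\bu^*,\bv^*}
 \le Y_t^{w;t,x;\ba^*(\bv),\bv}.
\end{equation}
\end{theorem}

\begin{remark}
The identities in Conditions 2 and 3 are needed only before $\theta$. The theorem also
holds with $q=1$ if $f$ does not depend on $(y,z)$ and A3($N$) is added. The proof below
covers this case.
\end{remark}

\begin{proof}
\textbf{Step 1.} We show that $w$ is a value function. For an admissible system, put
$\widehat Y_s\triangleq w(s\wedge\theta,X_{s\wedge\theta})$. Apply It\^o's formula up to the
exit times of $(s,X_s)$ from a compact exhaustion of $[0,T)\times\cX$. It shows that
$\widehat Y$ is an It\^o process, with
\[
 g^{\widehat Y}_s=-\cL^{\bu_s,\bv_s}w(s,X_s),\qquad
 Z^{\widehat Y}_s=\beta^{\rm T}(s,X_s,\bu_s,\bv_s)D_xw(s,X_s)\qquad(s<\theta).
\]
For a block $[r,r']$, let
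$M\triangleq\E[\sup_{r\le s\le r'}b_4(X_{s\wedge\theta})^q\mid\cF^t_r]$. On $\{\theta\le r\}$
we have $M=b_4(X_\theta)^q$. On $\{\theta>r\}$ we have $M\le(K_2b_1(r,X_r))^q$ by A2($N$),
where for $r>t$ we use A1$'$ and the independence of Brownian increments. Thus $M<\infty$
a.s., and by Condition 1 the events $A_k=\{M\le k\}$ show that $\widehat Y$ is regular.

By \eqref{pde}, $\widehat Y$ is a supersolution for $w$ under the controls
$(\ba(\bv^\ba),\bv^\ba)$, and a subsolution for $w$ under $(\ba^*(\bv),\bv)$. Under
$(\bu^*,\bv^*)$ it is both. Hence \eqref{between} gives \eqref{saddle}. Since
$\ba^*\in\cA(t,x)$, it follows that $w$ satisfies \eqref{scpA}. Moreover, $w\in\cB$ by
Condition 1.

\medskip
\textbf{Step 2.} We prove uniqueness. The computation that gave \eqref{weight} provides
$\lambda$ such that \eqref{weight} holds, with upper limit $t_i$ in place of $T$, whenever
$t\in[t_{i-1},t_i]$. Let $W\in\cB$ be a value function with $W=w$ on $(t_i,T]\times\cX$; for
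$i=N$ this is no restriction. Put
\[
 \rho\triangleq\sup_{[t_{i-1},t_i]\times\cX}\frac{e^{\lambda t}|W-w|}{b_1}<\infty .
\]
By backward induction on $i$, it suffices to show that $\rho=0$.

Take an admissible system with $t\in[t_{i-1},t_i]$, and put
$\eta_s\triangleq\rho e^{-\lambda s}h_sI_{\{s\le t_i\}}$. Then $\eta\in\mathbb L^q(t,T)$ by
A2($N$). Let $R$ be the solution in (S) with terminal value $0$ and generator
$K_1(|y|+|z|)I_{\{s<\theta\}}+\eta_s$. Lemma \ref{lem} gives
\[
 R_t\le\delta\triangleq\frac\rho2\,e^{-\lambda t}b_1(t,x),
\]
and \eqref{lip} gives
\[
 \big|F^W(\widehat Y\pm R,\,Z^{\widehat Y}\pm Z^R)-F^w(\widehat Y,Z^{\widehat Y})\big|\le g^R.
\]
In view of Step 1, $\widehat Y+R$ is therefore a supersolution for $W$ under
$(\ba(\bv^\ba),\bv^\ba)$, and $\widehat Y-R$ is a subsolution for $W$ under
$(\ba^*(\bv),\bv)$. By \eqref{between} and \eqref{scpA},
\[
 w(t,x)-\delta\le\inf_\bv Y_t^{W;t,x;\ba^*(\bv),\bv}\le W(t,x)
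 \le\sup_\ba Y_t^{W;t,x;\ba(\bv^\ba),\bv^\ba}\le w(t,x)+\delta .
\]
Thus $\rho\le\rho/2$, and $\rho=0$.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{YZZ} it is assumed that the feedback $U^*$ produces a unique admissible
response $\bu^{*;\bv}$ to each $\bv$, and likewise that $V^*$ produces $\bv^{*;\bu}$. The
statement there also presupposes an admissible closed-loop pair $(\bu^*,\bv^*)$. Under these
hypotheses, Conditions 2 and 3 hold when $\cA(t,x)$ consists of the constant maps and the
one extra map $\ba^*:\bv\mapsto\bu^{*;\bv}$. Indeed, take $\bv^\ba=\bv^{*;\bu}$ for the
constant map $\bu$, and $\bv^{\ba^*}=\bv^*$. If $\bu^{*;\bv}$ does not depend on $\bv$, for
instance if $U^*$ depends on time only, then nothing has been added and Theorem \ref{thm2}
applies to SCP \eqref{scp} itself.
\end{remark}

\section{Examples}

Throughout this section $n=m=1$ and $\cX=\R$. Except in Example 1, all progressive controls
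are admissible, so that the switching condition of \cite{YZZ} holds.

\subsection{Example 1}

This example shows that Theorem \ref{thm1} covers more problems than
\cite[Theorem 1]{YZZ}, and that A3 cannot be omitted when $q=1$. Let $\alpha=\beta=0$,
$\cU=[0,\infty)$, $\cV=\{0\}$, $\Psi=1$ and $f=uw$. Call $\bu$ admissible if
$\int_t^T\bu_s^q\,ds\le1$ a.s. Assumptions B1--B3, A1 and A2(1) hold with $b_1=b_4=1$,
$b_2=u$, $b_3=0$ and $K_2=2$. A control may spend its whole budget in an arbitrarily short
time, so A3(1) fails, and so does stability under concatenation.

For $q=2$, define $W=W(t)\ge1$ by $\ln W+1/W=1+(T-t)/2$. Differentiation shows that
$W(t)=1+(\int_t^TW(s)^2\,ds)^{1/2}$. By the Cauchy--Schwarz inequality, this is the value
function of Theorem \ref{thm1}.

For $q=1$ there is no value function in $\cB$. The control $\bu=0$ would give $W\ge1$. If
$W\ge k$ on $[0,T)\times\R$, then the control $\bu=1/(T-t)$ would give $W\ge k+1$ there.

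\subsection{Example 2}

The value function need not be Borel. By Suslin's theorem (see \cite[Section 14]{Kechris}),
there is a Borel set $E\subset\R^2$ whose projection $P$ on the first coordinate is not
Borel. Let $\alpha=\beta=0$, $\cU=\R$, $\cV=\{0\}$, $\Psi=0$ and $f=I_E(x,u)$. All hypotheses
of \cite[Theorem 1]{YZZ} hold with $b_1=b_3=1$ and $b_2=b_4=0$. Since $f$ does not involve
$w$, the only value function is $W(t,x)=(T-t)I_P(x)$.

\subsection{Example 3}

Condition 2 cannot be removed from Theorem \ref{thm2}. Let $\cU=\cV=[-1,1]$, $\alpha=v$,
$\beta=1$, $\Psi=0$ and $f=-|u-\sin x|$. All hypotheses of \cite[Theorem 2]{YZZ} hold with
\[
 N=1,\quad b_1=1,\quad b_3=2,\quad b_2=b_4=0,\qquad w=0,\quad U^*=\sin x,\quad V^*=0.
\]
Start from $(0,0)$ and fix any $\bu$. The controls $\bv=\pm1$ give $X_s=B_s\pm s$, and the
two payoffs add up to
\[
 -\E\int_0^T\big(|\bu_s-\sin(B_s+s)|+|\bu_s-\sin(B_s-s)|\big)\,ds
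 \le-2\,\E\int_0^T|\cos B_s\,\sin s|\,ds .
\]
The right side is negative and does not depend on $\bu$. Hence the value function of SCP
\eqref{scp} satisfies $W(0,0)<0=w(0,0)$. The step of \cite{YZZ} that fails here is the last
inequality of its display (10), where $\bu^{*;\bv}$ is treated as independent of $\bv$.

\subsection{Example 4}

For $N\ge2$, a convention such as \eqref{between} is needed. Let $T=N=2$, $\cU=\cV=[0,1]$,
$\alpha=0$, $\beta=I_{\{t<1\}}$, $\Psi=0$ and $f=uvxe^{x^4}I_{\{t\ge1\}}$. The state does not
move after time $1$. Hence the hypotheses of Theorem \ref{thm2} hold for SCP \eqref{scp}, as
do those of \cite[Theorem 2]{YZZ}, with
\[
 b_1=1+|x|e^{x^4},\quad b_2=I_{\{t\ge1\}},\quad b_3=b_4=0,\qquad w=U^*=V^*=0.
\]
For $\bu=\bv=1$, however, the usual payoff at $(0,0)$ would be $\E[B_1e^{B_1^4}]$, which is
undefined.

\appendix
\section{Proof of Lemma \ref{lem}}

Put $a_s\triangleq K_1\operatorname{sgn}(D_s)I_{\{s<\theta\}}$ and
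$c_s\triangleq K_1Z^D_s/|Z^D_s|$, with $c_s=0$ where $Z^D_s=0$. Let $\Gamma>0$ solve
\[
 d\Gamma_s=\Gamma_s(a_s\,ds+c_s\cdot dB_s),\qquad\Gamma_r=1.
\]
If $q=1$, then $K_1=0$ and $\Gamma=L=1$. If $q=2$, then $|a|,|c|\le K_1$ gives
$\E[\Gamma_s^2]\le e^{(2K_1+K_1^2)T}=L^2$, and $\sup_s\Gamma_s\in L^2(\mathbb P)$ by Doob's
inequality.

With $H\triangleq\Gamma(Z^D+Dc)$, It\^o's formula gives, on each $[r,\theta_k]$,
\[
 d(\Gamma_sD_s)=\Gamma_s\big(K_1|D_s|+K_1|Z^D_s|-g^D_s\big)\,ds+H_s\cdot dB_s .
\]
Up to time $r'$, the drift is at least $-\Gamma\eta$. Stopping at
$\sigma_k\triangleq\theta_k\wedge r'\wedge\inf\{s\ge r:\int_r^s|H|^2\ge k\}$ and taking
expectations, we obtain
\[
 \E[D_r]\le\E[\Gamma_{\sigma_k}D_{\sigma_k}]+\int_r^{r'}\E[\Gamma_s\eta_s]\,ds .
\]
The times $\sigma_k$ increase to $(\theta\vee r)\wedge r'$, and $\Gamma$ and $D$ are continuous
and constant after $\theta\vee r$. So $\Gamma_{\sigma_k}D_{\sigma_k}\to\Gamma_{r'}D_{r'}$ a.s.
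This sequence is uniformly integrable because $D\in\mathbb D^q(r,r')$; for $q=2$, use
$2|\Gamma D|\le\sup_s\Gamma_s^2+D^2$. Letting $k\to\infty$ and applying H\"older's inequality,
we conclude that
\[
 \E[D_r]\le\E[\Gamma_{r'}D_{r'}^+]+\int_r^{r'}\E[\Gamma_s\eta_s]\,ds
 \le L\Big(\|D_{r'}^+\|_q+\int_r^{r'}\|\eta_s\|_q\,ds\Big).\tag*{$\Box$}
\]

\end{document}
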